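# Nearly Optimal Linear Formulations of Worst-Case Multivariate CVaR with Ellipsoidal Weights and a Fixed Number of Criteria

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the number of constraints needed to express the *worst-case multivariate conditional value-at-risk (CVaR)* with a fixed number of criteria and $n$ scenarios. The known linear formulation has one block of constraints per extreme point of the scalarization set. For an ellipsoidal set, reaching accuracy $n^{-k}$ in this way takes $n^{\Theta(k)}$ constraints. We show that the best possible exponent is $\sqrt k$, up to a factor $O(\sqrt{\log k})$. Fix an ellipsoid of dimension at least two and a confidence level in $(0,1)$, and let $k\le n$ be sufficiently large. For arbitrary scenario probabilities, we give a linear formulation of size $n^{O(\sqrt{k\log k})}$. For equally likely scenarios, we prove that every linear or second-order cone formulation has size $n^{\Omega(\sqrt k)}$. The same bounds hold for *exact* formulations over an explicit polygon with $n^k$ vertices. Thus, for these sets, extreme point enumeration can be improved by more than any polynomial, but the logarithmic size available in the risk-neutral case is unattainable.

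*Keywords:* stochastic programming; multicriteria optimization; conditional value-at-risk; extended formulations; second-order cone; communication complexity

## 1. Introduction

When a decision is judged by several random criteria, the experts involved rarely agree on how to weigh them. A common response is to guard against all weight vectors in a scalarization set $C$. This approach underlies optimization with multivariate stochastic dominance constraints (Dentcheva and Ruszczyński, 2009; Homem-de-Mello and Mehrotra, 2009) and with multivariate CVaR constraints (Noyan and Rudolf, 2013). Liu, Küçükyavuz and Noyan (2017) use it in the objective and maximize the smallest CVaR of a weighted sum of the criteria.

We first recall what is known about formulations of this model. For a polytope $C$ with $N$ extreme points, Liu et al. (2017) give a linear formulation with $O(nN)$ constraints. For simplices, they also describe the convex hull of the underlying bilinear set by the reformulation-linearization technique. When $N$ is large, they turn to cut generation.

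In the risk-neutral case, the number of extreme points is no obstacle, because duality turns any compact linear or conic description of $C$ into a compact formulation (Hu and Mehrotra, 2012). Such descriptions can be very short. An ellipsoid of fixed dimension has a linear description of accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ inequalities (Ben-Tal and Nemirovski, 2001). The polygon spanned by the points $(t,t^2)$, $t=0,\dots,N-1$, has an exact description with $O(\log N)$ inequalities (Bogomolov et al., 2015). We ask how much of this saving survives risk aversion.

Products of binary variables with a point of a curved set appear in several other models. Exact conic formulations of exponential size arise for robust sums of maxima (Gorissen and den Hertog, 2013) and for box-constrained quadratic programs (Dey and Khajavirad, 2025). The closest work is that of Porto et al. (2025) on the joint measurability of $n$ qubit measurements. They replace an exact semidefinite program of size $2^{\Theta(n)}$ by a linear program of size $O(n/\varepsilon)$, obtained by discretizing a ball, and they point out the resulting loss in the dependence on $\varepsilon$. To our knowledge, all earlier formulations for the ellipsoidal case either are exponential in $n$ or pay a fixed power of $1/\varepsilon$.

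Lower bounds on formulation size go back to Yannakakis (1991). Exponential bounds are known for many combinatorial problems (Fiorini et al., 2015; Braun et al., 2015; Pelleriti and Pokutta, 2026). In our setting, one factor of the bilinear set may have dimension two, and the growth rate turns out to be of a different kind.

### 1.1 Our contributions

We determine the smallest formulation size up to a factor $O(\sqrt{\log k})$ in the exponent. The results cover a fixed ellipsoid of dimension at least two at accuracy $n^{-k}$, and a parabolic polygon with $n^k$ vertices with no error. For a fixed confidence level in $(0,1)$ and sufficiently large $k\le n$, the sizes compare as follows.

| Formulation | Size |
|---|---|
| Extreme point formulation | $n^{\Theta(k)}$ |
| New linear formulation, any probabilities | $n^{O(\sqrt{k\log k})}$ |
| Every linear or second-order cone formulation, equal probabilities | $n^{\Omega(\sqrt k)}$ |

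For a fixed ellipsoid, the construction also gives size $\mathrm{poly}(n)\,\varepsilon^{-\delta}$ for every fixed $\delta>0$. The lower bound excludes linear and second-order cone formulations of size $\mathrm{poly}(n,\log(1/\varepsilon))$.

The construction rounds a weight vector, without bias, to a point of a polyhedral cone while revealing only a few of its digits. It uses the correspondence between formulations and randomized protocols (Faenza et al., 2015), perfect hashing (Fredman et al., 1984), tree hashing (Wegman and Carter, 1981), and the randomized search for the first difference between two strings (Nisan, 1993). The main new step cancels the error of this search *exactly* without leaving the cone.

The lower bound places disjoint caps of $C$ at many scales. Its counting step adapts the conditioning argument for set disjointness (Razborov, 1992; Braverman and Moitra, 2013).

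### 1.2 Outline

Section 2 states the results and reduces the upper bounds to a rounding problem, which Section 3 solves. Section 4 proves the lower bounds. Section 5 gives consequences for related models, and Section 6 concludes.

## 2. Formulations of the Worst-case CVaR Model

We write $[n]=\{1,\dots,n\}$. Logarithms have base two, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. There are $d$ criteria and $n\ge2$ scenarios with probabilities $p_1,\dots,p_n$. A random outcome vector is a matrix $X\in\mathbb R^{n\times d}$ with one row per scenario, and larger outcomes are preferred. The scalarization set $C$ is a compact subset of $C_f=\{c\in\mathbb R^d_+:\mathbf 1^\top c=1\}$.

For $Z\in\mathbb R^n$ and $\alpha\in(0,1)$, the formula of Rockafellar and Uryasev (2000) and its dual are

$$\mathrm{CVaR}_\alpha(Z)=\max_\eta\Big\{\eta-\frac1\alpha\sum_ip_i[\eta-Z_i]_+\Big\}=\min\Big\{\frac1\alpha\sum_ip_i\beta_iZ_i:\ \beta\in[0,1]^n,\ \sum_ip_i\beta_i=\alpha\Big\}.\tag{1}$$

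Thus CVaR is superadditive and positively homogeneous, and $\mathrm{CVaR}_\alpha(Z)\ge0$ can be written with $2n+1$ homogeneous linear inequalities. Let

$$\mathrm{WCVaR}_{C,\alpha}(X)=\min_{c\in C}\mathrm{CVaR}_\alpha(Xc),\qquad \mathcal A(C)=\{X:\mathrm{WCVaR}_{C,\alpha}(X)\ge0\}.$$

For an outcome mapping $G$, the model of Liu et al. (2017) maximizes $\psi$ over feasible decisions $z$ subject to $G(z)-\psi\mathbf 1\mathbf 1^\top\in\mathcal A(C)$. We therefore study formulations of the cone $\mathcal A(C)$.

**DEFINITION 2.1 (FORMULATION)** *Consider a system of linear equations, linear inequalities and three-dimensional second-order cone constraints in $X$ and auxiliary real variables. Let $H$ be the projection of its feasible set onto $X$. The system is an $\varepsilon$-formulation if, for all $X\in[-1,1]^{n\times d}$,*

$$\mathrm{WCVaR}_{C,\alpha}(X)\ge0\ \Longrightarrow\ X\in H\ \Longrightarrow\ \mathrm{WCVaR}_{C,\alpha}(X)\ge-\varepsilon.$$

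*Its size is the number of inequalities and cone constraints. It is linear if it has no cone constraints.*

A second-order cone of dimension $j\ge3$ can be written with $j-2$ three-dimensional ones, so larger cones are covered as well.

**THEOREM 2.1 (ELLIPSOIDAL WEIGHTS)** *Let $C\subseteq C_f$ be an ellipsoid of dimension at least two, and let $\alpha\in(0,1)$. There are positive constants $\kappa_1,\kappa_2,k_0$, depending only on $C$ and $\alpha$, such that the following hold for all integers $k_0\le k\le n$ and $\varepsilon=n^{-k}$.*

*(i) For any scenario probabilities, there is a linear $\varepsilon$-formulation of size at most $n^{\kappa_1\sqrt{k\log k}}$.*

*(ii) For equally likely scenarios, every $\varepsilon$-formulation has size at least $n^{\kappa_2\sqrt k}$.*

For the polyhedral counterpart, take three criteria and the polygon

$$C_N=\operatorname{conv}\big\{\big((1-s)^2,\ 2s(1-s),\ s^2\big):\ s=0,\tfrac1N,\dots,\tfrac{N-1}N\big\}.$$

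**THEOREM 2.2 (POLYGONAL WEIGHTS)** *Statements (i) and (ii) also hold for $C=C_N$ with $N=n^k$ and $\varepsilon=0$, with constants depending only on $\alpha$. In (i), the projection $H$ equals $\mathcal A(C_N)$.*

Our formulations come from the following object.

**DEFINITION 2.2 (ROUNDING SCHEME)** *Let $V\subseteq C$ be finite. An $m$-rounding scheme of size $R$ consists of functions $a_1,\dots,a_R:V\to\mathbb R_+$ with the following property. For every cone $K\supseteq C$ defined by at most $m$ linear inequalities, there are $y_1,\dots,y_R\in K$ such that $v=\sum_\omega a_\omega(v)y_\omega$ for all $v\in V$.*

The vectors $y_\omega$ may depend on $K$, but the coefficients may not.

**PROPOSITION 2.1** *Given an $n^{2d}$-rounding scheme of size $R$, the projection $H$ of the system*

$$\mathrm{CVaR}_\alpha(Z_\omega)\ge0\quad(\omega\in[R]),\qquad Xv=\sum_{\omega\in[R]}a_\omega(v)Z_\omega\quad(v\in V)\tag{2}$$

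*satisfies $\mathcal A(C)\subseteq H\subseteq\mathcal A(V)$. The system has a linear representation of size $(2n+1)R$.*

PROOF. If (2) holds, then superadditivity and homogeneity give $\mathrm{CVaR}_\alpha(Xv)\ge0$ for all $v\in V$.

Now let $X\in\mathcal A(C)$. The hyperplanes on which two entries of $Xc$ coincide cut $\mathbb R^d$ into at most $n^{2d}$ full-dimensional cells. The concave function $c\mapsto\mathrm{CVaR}_\alpha(Xc)$ is linear on each cell, so it is the minimum of at most $n^{2d}$ linear functions. Apply the scheme to $K=\{c:\mathrm{CVaR}_\alpha(Xc)\ge0\}$ and set $Z_\omega=Xy_\omega$. □

Only a linearly independent subset of the equations in (2) is needed, so there are at most $n(R+d)$ of them. The trivial scheme, with one indicator function per point of $V$, recovers the extreme point formulation of Liu et al. (2017).

## 3. General Probability Case: Construction

We first round points of a paraboloid. Fix $r\ge1$. Constants in this section may depend on $r$ and $d$. For integers $B\ge2$ and $g=2^h\ge2$, let

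$$T=B^{-g}\{0,\dots,B^g-1\}^r,\qquad x(t)=(1,t,|t|^2)\in\mathbb R^{r+2}.$$

A polynomial $q(t)=q_0+q_1^\top t+q_2|t|^2$ defines a linear functional $q[\cdot]$ on $\mathbb R^{r+2}$ with $q[x(t)]=q(t)$. We call $q$ *elementary* if it is nonnegative on $T$ and has one of the forms

$$1,\qquad |t-s|^2,\qquad\text{or, only when }r=1,\quad\pm(t-s)(t-s').$$

The points $s,s'\in\mathbb R^r$ are its *roots*. For a set $\mathcal Q$ of elementary polynomials, let $K(\mathcal Q)=\{y:q[y]\ge0\text{ for all }q\in\mathcal Q\}$.

**PROPOSITION 3.1** *For every $m\ge2$ there are functions $a_1,\dots,a_R:T\to\mathbb R_+$, where*

$$\log R=O\big(g\log(m\log B)+\log g\cdot\log(gB)\big),\tag{3}$$

*with the following property. For every set $\mathcal Q$ of at most $m$ elementary polynomials, there are $y_\omega\in K(\mathcal Q)$ such that $x(t)=\sum_\omega a_\omega(t)y_\omega$ for all $t\in T$.*

We prove this with a protocol in which Alice knows $t$ and Bob knows $\mathcal Q$. They exchange a number of bits bounded as in (3), announcing all their random choices. Bob then outputs a vector that always lies in $K(\mathcal Q)$ and has expectation $x(t)$.

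Such a protocol suffices. The probability of a transcript $\omega$ factors as $a_\omega(t)a'_\omega(\mathcal Q)$, where the two factors collect the probabilities of Alice's and Bob's messages. We take $y_\omega$ to be $a'_\omega(\mathcal Q)$ times Bob's output, or zero if $\omega$ cannot occur for this $\mathcal Q$.

### 3.1 Hybrid Points

Write $t=\sum_{i\in[g]}t_iB^{-i}$ with digits $t_i\in\{0,\dots,B-1\}^r$. For hashing, we identify digits with the integers $0,\dots,B^r-1$.

Bob first builds a string of digits $b_1,\dots,b_g$. Suppose that he has chosen $b_1,\dots,b_{i-1}$, and put $\bar b_{i-1}=\sum_{l<i}b_lB^{-l}$. A digit $e$ is *critical at level $i$* if $\bar b_{i-1}+B^{-i}e$ lies within distance $8\sqrt r\,B^{-i}$ of a root of some $q\in\mathcal Q$. There are $O(m)$ critical digits.

The product of their pairwise differences has $O(m^2\log B)$ prime factors. Hence some prime with $O(\log(m\log B))$ bits gives them distinct residues. Bob announces such a prime, and Alice returns the residue of $t_i$. Bob lets $b_i$ be the critical digit with that residue, or $0$ if there is none. The $g$ rounds account for the first term of (3).

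Call $i$ a *mismatch* if $t_i\ne b_i$, and let $\chi_i$ be the indicator of this event. By construction,

$$\text{if $i$ is a mismatch, then $t_i$ is not critical at level $i$.}\tag{4}$$

For $i\in[g+1]$, let $t^i\in T$ have the digits $b_1,\dots,b_{i-1},t_i,\dots,t_g$. Put $x_i=x(t^i)$ and $\Delta_l=x_l-x_{l+1}$. Then

$$x(t)=x_i+\sum_{l<i}\Delta_l\quad(i\in[g+1]),\qquad \Delta_l=0\ \text{ if }\chi_l=0.\tag{5}$$

Bob knows $x_{g+1}$, and it lies in $K(\mathcal Q)$. We set $\hat x_{g+1}=x_{g+1}$.

The other vectors have cheap unbiased estimates. Let $u_i=\sum_{l>i}t_lB^{i-l}\in[0,1]^r$, so that

$$t^i=\bar b_{i-1}+B^{-i}(t_i+u_i),\qquad t^{i+1}=\bar b_{i-1}+B^{-i}(b_i+u_i).$$

Once Bob has received $t_i$, he knows $x_i$ as an affine function of $(u_i,|u_i|^2)$, and $\Delta_i$ as an affine function of $u_i$ alone. Alice sends $t_i$ and a random vertex $(\hat u,\hat w)$ of the box $[0,1]^r\times[0,r]$ with mean $(u_i,|u_i|^2)$. Evaluating the two affine functions at this vertex gives unbiased estimates $\hat x_i$ and $\hat\Delta_i$, at a cost of $O(\log B)$ bits.

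**LEMMA 3.1** *Let $i$ be a mismatch and $i\le l\le g$. For all realizations of the estimates and all $q\in\mathcal Q$, we have $|q[\hat\Delta_l]|\le4B^2\,q[\hat x_i]$.*

PROOF. For $q=1$ we have $q[\hat x_i]=1$ and $q[\hat\Delta_l]=0$. Otherwise write $q(t)=\pm(t-s)^\top(t-s')$, where $s=s'$ or $r=1$. Put

$$o=\bar b_{i-1}+B^{-i}t_i\in T,\qquad z=B^i(o-s),\qquad z'=B^i(o-s').$$

By (4), both $|z|$ and $|z'|$ exceed $8\sqrt r$. The vectors $z,z'$ are parallel and $q(o)\ge0$, so $B^{2i}q(o)=|z||z'|$. Therefore

$$B^{2i}q[\hat x_i]=|z||z'|\pm\big((z+z')^\top\hat u+\hat w\big)\ge\Big(1-\frac18-\frac18-\frac1{64}\Big)|z||z'|\ge\frac12|z||z'|.$$

Since $l\ge i$, we have $\hat\Delta_l=x(v)-x(v')$ for two points $v,v'$ of the cube $\bar b_{i-1}+[0,B^{1-i}]^r$. This cube also contains $o$. Each of its points $v$ thus satisfies $B^i|v-s|\le|z|+\sqrt rB\le B|z|$, and likewise for $s'$. It follows that $B^{2i}|q[\hat\Delta_l]|\le2B^2|z||z'|$. □

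### 3.2 Searching for the First Mismatch

Suppose that Bob knew the first mismatch $i$, with $i=g+1$ if there is none. He could then output $\hat x_i$, by (5) and Lemma 3.1. We use a search that sometimes errs. What matters is that its error probability can itself be estimated without bias by a random variable that is *always* small.

**LEMMA 3.2** *Let $\pi\ge B^r$ be a prime. There are two procedures, each using $O(h\log\pi)$ bits, with the following properties.*

*(i) The first returns a random index $I$ that is either a mismatch or $g+1$.*

*(ii) Given a mismatch $l$, the second returns a random $\zeta_l\in\{0,1\}$ with $\mathbb P(I>l)=\frac h\pi\,\mathbb E\zeta_l$.*

PROOF. Take the complete binary tree with leaves $1,\dots,g$, and independent uniform seeds $\lambda_1,\dots,\lambda_h\in\mathbb F_\pi$. Give leaf $i$ the value $D_i=t_i-b_i\in\mathbb F_\pi$, and give each node of height $j$ the value $D_{\rm left}+\lambda_jD_{\rm right}$. Each value is the difference of a quantity known to Alice and one known to Bob. Hence Bob can learn any one value with $O(\log\pi)$ bits.

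For (i), return $g+1$ if the root has value zero. Otherwise descend from the root, moving to the left child if its value is nonzero and to the right child if not. Every visited node has a nonzero value, so the leaf $I$ that is reached is a mismatch.

Now let $l$ be a mismatch. If all ancestors of $l$ have nonzero values, then $I\le l$. So the event $I>l$ is the disjoint union, over $j\in[h]$, of the events

$$E_j=\{I>l,\text{ and the lowest ancestor of $l$ with value zero has height }j\}.$$

Fix $\lambda_1,\dots,\lambda_{j-1}$ so that all nodes below height $j$ on the path from $l$ have nonzero values. The ancestor of height $j$ then has a nonzero child, so at most one value of $\lambda_j$ makes this ancestor vanish.

The procedure for (ii) is as follows.

1. Draw $j\in[h]$ and $\lambda_1,\dots,\lambda_{j-1}$ uniformly.
2. Bob learns the values on the path from $l$ below height $j$, and the values of both children of the ancestor of height $j$.
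3. Return $0$ if a value on this path is zero, or if no $\lambda_j$ makes that ancestor vanish. Otherwise Bob announces the unique such $\lambda_j$.
4. Draw the remaining seeds uniformly and run the descent with $\lambda_1,\dots,\lambda_h$. Return $1$ if its result exceeds $l$, and $0$ otherwise.

A uniform $\lambda_j$ equals the announced value with probability $1/\pi$. Given $j$, the procedure therefore returns $1$ with probability $\pi\,\mathbb P(E_j)$. Averaging over $j$ proves (ii). □

### 3.3 Removing the Bias

The bias of $\hat x_I$ is a combination of the vectors $\Delta_l$. To correct it inside the cone, we place a small reserve mass on *every* mismatch. The reserve has a bias of its own, which the main term corrects whenever the search succeeds. The part left over is small enough for the reserve to absorb.

PROOF OF PROPOSITION 3.1. Let $\theta=1/(8gB^2)$, and choose a prime $\pi\ge\max\{B^r,32g^3B^4\}$ with $\log\pi=O(\log(gB))$. After building $b$, the players compute $I$ and draw $l,j\in[g]$ uniformly and independently. With fresh randomness, Bob obtains $\hat x_I$, $\hat x_l$, $\hat\Delta_l$, $\chi_l$, $\chi_j$ and, if $\chi_l=1$, the bit $\zeta_l$. This accounts for the second term of (3). He outputs $Y_1+Y_2$, where

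$$Y_1=(1-\theta\chi_j)\,\hat x_I+\theta g\,\chi_j\,\mathbb 1[I\le l<j]\,\hat\Delta_l,$$

$$Y_2=\chi_l\Big(\theta\,\hat x_l+\frac{gh}{\pi}\big(1-\theta\chi_j\mathbb 1[j\le l]\big)\,\zeta_l\,\hat\Delta_l\Big).$$

Both vectors lie in $K(\mathcal Q)$. If $I=g+1$, then $Y_1$ is a positive multiple of $x_{g+1}$. If $I\le g$, apply Lemma 3.1 with $i=I$ and use $4B^2\theta g=1/2\le1-\theta$. For $Y_2$, apply it with $i=l$ and use $4B^2gh/\pi\le\theta$.

It remains to compute the mean. Put

$$e_l=\mathbb P(I>l),\qquad\sigma=\frac1g\sum_j\chi_j,\qquad\sigma_l=\frac1g\sum_{j>l}\chi_j.$$

Lemma 3.2 and the identity $\chi_l\Delta_l=\Delta_l$ give

$$\mathbb EY_1=(1-\theta\sigma)\,\mathbb Ex_I+\theta\sum_l\sigma_l(1-e_l)\Delta_l,$$

$$\mathbb EY_2=\frac\theta g\sum_l\chi_lx_l+\sum_l(1-\theta\sigma+\theta\sigma_l)\,e_l\Delta_l.$$

The terms $\theta\sigma_le_l\Delta_l$ cancel in the sum, which becomes

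$$(1-\theta\sigma)\,\mathbb E\Big(x_I+\sum_{l<I}\Delta_l\Big)+\frac\theta g\sum_j\chi_j\Big(x_j+\sum_{l<j}\Delta_l\Big).$$

By (5), this equals $(1-\theta\sigma)x(t)+\theta\sigma x(t)=x(t)$. □

### 3.4 Proofs of the Upper Bounds

PROOF OF THEOREM 2.1(i). Write $C=\{c_0+E\xi:\xi\in\mathbb R^{r+1},\ |\xi|\le1\}$. Since $c_0\pm E\xi\in C_f$ for $|\xi|\le 1$, we have $\|E\xi\|_1\le|\xi|$ for all $\xi$. With $v=2t-\mathbf 1$, define linear maps $\Phi_\pm:\mathbb R^{r+2}\to\mathbb R^d$ by

$$\Phi_\pm x(t)=(1+|v|^2)\,c_0+E\big(2v,\ \pm(1-|v|^2)\big).$$

For every $t\in\mathbb R^r$, the points $\Phi_\pm x(t)/(1+|v|^2)$ lie in $C$. Let $V$ consist of these points for $t\in T$.

The two inverse stereographic projections used here are 2-Lipschitz, and each maps $\{|v|\le1\}$ onto a hemisphere. Hence every extreme point of $C$ is within $\ell_1$-distance $4\sqrt rB^{-g}$ of $V$. For $X\in[-1,1]^{n\times d}$, the function $c\mapsto\mathrm{CVaR}_\alpha(Xc)$ is concave and 1-Lipschitz in $\ell_1$. So $X\in\mathcal A(V)$ implies $\mathrm{WCVaR}_{C,\alpha}(X)\ge-4\sqrt rB^{-g}$.

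Let $K\supseteq C$ be a cone defined by $m$ linear inequalities. Under $\Phi_\pm$, each inequality pulls back to a polynomial $q_0+q_1^\top t+q_2|t|^2$ that is nonnegative on $\mathbb R^r$. Such a polynomial is a nonnegative combination of $1$ and some $|t-s|^2$. Thus $\Phi_\pm K(\mathcal Q_\pm)\subseteq K$ for sets $\mathcal Q_\pm$ of at most $m+1$ elementary polynomials.

Apply Proposition 3.1 for each sign and divide the coefficients by $1+|v|^2$. This gives an $m$-rounding scheme for $V$. By Proposition 2.1, there is a linear formulation with

$$\text{accuracy }\ 4\sqrt r\,B^{-g}\qquad\text{and size}\qquad(n\log B)^{O(g)}\,(gB)^{O(\log g)}.\tag{6}$$

Take $g$ to be a power of two between $\sqrt{k\log k}$ and $2\sqrt{k\log k}$, and let $B=\lceil(4\sqrt r\,n^k)^{1/g}\rceil$. Since $k\le n$, the logarithm of the size is

$$O\big(g\log n+(k/g)\log g\,\log n\big)=O\big(\sqrt{k\log k}\,\log n\big).\qquad\square$$

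PROOF OF THE UPPER BOUND IN THEOREM 2.2. Use the same $g$. For later use, we treat the convex hull $C'$ of any set $V$ of $N'\le N$ consecutive vertices of $C_N$, with indices $j_1,\dots,j_2$. If $N'<2^g$, use the trivial scheme. Otherwise let $B=\lfloor(N')^{1/g}\rfloor\ge2$. Cover the indices by at most $2^g$ intervals, each consisting of $B^g$ integers in $[j_1,j_2]$. The vertices indexed by one interval are the images of the points $x(t)$, $t\in T$, under a linear map, with $r=1$.

A linear function that is nonnegative on $C'$ is a nonnegative combination of at most three edge functions. In terms of the vertex index $j$, an edge function has the form $(j-j_0)(j-j_0-1)$ or $(j-j_1)(j_2-j)$. On each interval it is therefore a positive multiple of an elementary polynomial.

Applying Proposition 3.1 to each interval, with $3n^{2d}$ polynomials, gives an $n^{2d}$-rounding scheme for $V\subseteq C'$ of size $n^{O(\sqrt{k\log k})}$. By concavity, $\mathcal A(C')=\mathcal A(V)$. Hence the formulation of Proposition 2.1 is exact. □

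## 4. Equal Probability Case: Lower Bounds

We prove the lower bounds of both theorems together. Throughout, $p_i=1/n$ and $k_0\le k\le n$, with $k_0$ sufficiently large. In this section, set

$$w=\lfloor\sqrt n\rfloor,\qquad g=\big\lfloor\tfrac12\min(\alpha,1-\alpha)\sqrt k\big\rfloor,\qquad\Lambda=w^{g+2}.$$

Then $gw\le\min(\alpha,1-\alpha)n$ and $\Lambda^g\le n^{k/10}$. Let $N=\Lambda^g$ for the ellipsoid and $N=n^k$ for the polygon.

For $s,t\in\{0,\dots,N-1\}$, there are points $c(t)\in C$ and linear functions $\tau_s$ on $\mathbb R^d$, with coefficients of size $O(N^2)$, such that

$$\tau_s\ge0\ \text{ on }C,\qquad\tau_s+\tau_{s'}\ge\tfrac15(s-s')^2\ \text{ on }C,\qquad\tau_s(c(t))\le(t-s)^2.\tag{7}$$

For the polygon, let $c(t)$ be vertex $t$, and define $\tau_s$ by $\tau_s(c(t))=(t-s)^2$. For the ellipsoid, take

$$c(t)=c_0+E\big(\cos\tfrac tN,\ \sin\tfrac tN,\ 0,\dots,0\big),\qquad\tau_s(c_0+E\xi)=N^2\big(1-\xi_1\cos\tfrac sN-\xi_2\sin\tfrac sN\big).$$

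Affine functions on $C$ extend to linear ones because $\mathbf 1^\top c=1$ on $C$. The middle inequality in (7) follows from $2-2\cos(x/2)\ge x^2/5$ for $|x|\le1$.

### 4.1 A Family of Acceptable Outcomes

A *letter* is a pair $(j,a)\in[w]^2$, and $j$ is its *type*. Number the letters from $0$ to $w^2-1$. A word $t$ of length at most $g$ has the value

$$\operatorname{val}(t)=\sum_i\operatorname{number}(t_i)\,\Lambda^{g-i}<N.$$

The letters after position $i$ contribute at most $w^2\Lambda^{g-i-1}=w^{-g}\Lambda^{g-i}$ to this value.

Let $F$ be the set of functions $[w]\to[2w]$. For $f=(f_1,\dots,f_g)\in F^g$, call $(i,j)$ *active* if $f_i(j)\le w$. For a word $u$ of length $g$, call $(u,f)$ *admissible* if $(i,\operatorname{type}(u_i))$ is inactive for every $i$. There are $(w^2|F|/2)^g$ admissible pairs.

Fix an admissible pair. For active $(i,j)$, define

$$s_{ij}=\operatorname{val}\big(u_1,\dots,u_{i-1},(j,f_i(j))\big),\qquad\ell_{ij}(c)=20\,\Lambda^{-2(g-i)}\tau_{s_{ij}}(c)-\mathbf 1^\top c.$$

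For inactive $(i,j)$, let $\ell_{ij}=0$. Label $gw$ of the scenarios by the pairs $(i,j)$. Let $X^{u,f}$ have the row $\mathbf 1^\top+\alpha n\,\ell_{ij}$ in scenario $(i,j)$, and the row $\mathbf 1^\top$ elsewhere. Its entries are bounded in absolute value by a common $W=O(nN^2)$, with $W\ge1$. In both theorems, $W\varepsilon\le w^{-g}$.

**LEMMA 4.1** *For every admissible pair, $X^{u,f}\in\mathcal A(C)$.*

PROOF. For $c\in C$ and $\beta$ feasible in (1),

$$\frac1{\alpha n}\beta^\top X^{u,f}c=1+\sum_{i,j}\beta_{ij}\,\ell_{ij}(c).\tag{8}$$

Each $\ell_{ij}(c)$ is at least $-1$, so it suffices to show that at most one of them is negative.

Let $(i,j)\ne(i',j')$ be active, with $i\le i'$. The words defining $s_{ij}$ and $s_{i'j'}$ agree before position $i$. At position $i$ their letters have different types; when $i<i'$, this follows from admissibility. Hence $|s_{ij}-s_{i'j'}|\ge\frac34\Lambda^{g-i}$. By (7),

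$$\tau_{s_{ij}}(c)+\tau_{s_{i'j'}}(c)\ge\tfrac9{80}\Lambda^{2(g-i)}.$$

If both $\ell_{ij}(c)$ and $\ell_{i'j'}(c)$ were negative, this sum would be less than $\frac1{10}\Lambda^{2(g-i)}$, a contradiction. □

For a word $t$ of length $g$, let $\beta^t$ equal $1$ on the scenarios $(i,\operatorname{type}(t_i))$ and $0$ on the other labelled scenarios. Since $0\le\alpha n-g\le n-gw$, it extends to a feasible vector in (1). Let $M(t;u,f)\in[0,W]$ be the value of (8) at $\beta=\beta^t$ and $c=c(\operatorname{val}t)$. Admissibility gives

$$M(u;u,f)=1.\tag{9}$$

**LEMMA 4.2** *Let $\mathcal C$ be a set of admissible pairs such that $M(t;u,f)>w^{-g}$ whenever $(t,f')$ and $(u,f)$ belong to $\mathcal C$. Then $|\mathcal C|\le(w^{3/2}|F|)^g$.*

PROOF. Fix $i$, and consider all members $(u,f)$ of $\mathcal C$ with prescribed values of $u_{<i}$ and $f_{>i}$. Let $T_0$ be the set of their $i$th letters and $F_0$ the set of their $i$th functions. We claim that no function in $F_0$ has a point of its graph in $T_0$.

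Otherwise, two such members $(t,f')$ and $(u,f)$ satisfy $t_i=(j,f_i(j))$ for some $j$. For $l\ne i$, the pair $(l,\operatorname{type}(t_l))$ is inactive under $f$, because $t_l=u_l$ for $l<i$ and $f'_l=f_l$ for $l>i$. Thus only the active pair $(i,j)$ contributes to (8). By (7),

$$M(t;u,f)=20\,\Lambda^{-2(g-i)}\tau_{s_{ij}}(c(\operatorname{val}t))\le20\,w^{-2g}\le w^{-g}.$$

This contradicts the hypothesis and proves the claim.

If $T_0$ contains $n_j$ letters of type $j$, the claim gives

$$|F_0|\le|F|\prod_j\Big(1-\frac{n_j}{2w}\Big)\le|F|\,e^{-|T_0|/(2w)}.$$

Since $xe^{-x/(2w)}\le w$ for all $x\ge0$, we obtain $|T_0||F_0|\le w|F|$.

Now let $(u,f)$ be uniform on $\mathcal C$, and write $\mathbb H$ for Shannon entropy. The last bound yields

$$\mathbb H(u_i\mid u_{<i},f_{>i})+\mathbb H(f_i\mid u_{<i},f_{>i})\le\log(w|F|).$$

Sum over $i$, using the chain rule forwards for $u$ and backwards for $f$. Further conditioning cannot increase entropy, so

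$$\mathbb H(u\mid f)+\mathbb H(f\mid u)\le g\log(w|F|).$$

The left side equals $2\log|\mathcal C|-\mathbb H(u)-\mathbb H(f)$, which is at least $2\log|\mathcal C|-g\log(w^2|F|)$. The lemma follows. □

### 4.2 From a Formulation to a Partition

PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1 AND 2.2. Take an $\varepsilon$-formulation of size $R$ and add the bounds $X\in[-1,1]^{n\times d}$. Put $R_1=R+2nd+1$. We may assume that $R_1\le w^g$, since otherwise the result holds.

*Factorization.* We follow the standard argument (Yannakakis, 1991; Gouveia et al., 2013). For each word $t$, the affine function

$$X\mapsto W\Big(\frac1{\alpha n}(\beta^t)^\top X\,c(\operatorname{val}t)+\varepsilon\Big)$$

is nonnegative on the feasible set. By Lemma 4.1, each $X^{u,f}/W$ extends to a feasible point, where this function takes the value $M(t;u,f)+W\varepsilon$.

View each cone constraint as a $2\times2$ positive semidefinite constraint. If its matrix is singular on the whole feasible set, the constraint can be replaced by equations and at most one linear inequality. The remaining cone constraints satisfy Slater's condition. Conic duality now expresses $M+W\varepsilon$ as a sum of at most $R_1$ terms. Each term is either a nonnegative matrix of rank at most one, or has the form $\langle U(t),U'(u,f)\rangle$ with $2\times2$ positive semidefinite factors.

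*Removing the cones.* Consider a term of the second kind. If $\sum_tU(t)$ is singular, the term has rank at most one. Otherwise, a congruence makes $\sum_tU(t)$ the identity. Then $\operatorname{tr}U\le2$ and $\operatorname{tr}U'\le2Ww^{2g}$, because there are $w^{2g}$ words.

For $0<\gamma\le1/2$, Ben-Tal and Nemirovski (2001) construct a cone between $\{(y_0,y)\in\mathbb R^3:|y|\le y_0\}$ and $\{|y|\le(1+\gamma)y_0\}$ that has a linear formulation of size $O(\log(1/\gamma))$. By linear programming duality, the matrix

$$\langle U(t),U'(u,f)\rangle+\gamma\operatorname{tr}U(t)\operatorname{tr}U'(u,f)$$

is therefore a sum of $O(\log(1/\gamma))$ nonnegative rank-one matrices. Choose $\gamma=1/(4Ww^{4g})$. Each term then increases by at most $w^{-2g}$, and $\log(1/\gamma)=O(n^2)$. We obtain nonnegative functions $a_\omega,b_\omega$ such that

$$\widetilde M(t;u,f)=\sum_{\omega\in[R_2]}a_\omega(t)\,b_\omega(u,f),\qquad M\le\widetilde M\le M+2w^{-g},\qquad R_2=O(n^2R_1).\tag{10}$$

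*Partition.* Discard zero terms and scale so that $\max_ta_\omega(t)=1$. Then $b_\omega\le2W$. By (9), each admissible pair $(u,f)$ has an index $\omega$ with $a_\omega(u)b_\omega(u,f)\ge1/R_2$. Choose one such index and assign the pair to the class

$$\big(\omega,\ \lfloor\log(1/a_\omega(u))\rfloor\big).$$

Since $a_\omega(u)\ge1/(2WR_2)$, there are $O(n^2R_2)$ classes. If $(t,f')$ and $(u,f)$ share a class, then $a_\omega(t)\ge a_\omega(u)/2$, and so $\widetilde M(t;u,f)\ge1/(2R_2)$.

If $R_2<w^g/6$, then (10) shows that every class satisfies the hypothesis of Lemma 4.2. The number of classes is then at least

$$\frac{(w^2|F|/2)^g}{(w^{3/2}|F|)^g}=\Big(\frac{\sqrt w}2\Big)^g.$$

Whether or not $R_2<w^g/6$, it follows that $R_1=\Omega\big(n^{-4}(\sqrt w/2)^g\big)$. For large $k_0$ we have $\sqrt w/2\ge n^{1/5}$ and $g=\Omega(\sqrt k)$. Hence $R\ge n^{\kappa_2\sqrt k}$. □

## 5. Consequences for Related Models

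We first restate the ellipsoidal result as a trade-off between two exponents.

**COROLLARY 5.1** *Fix $C$ and $\alpha$ as in Theorem 2.1, and let $\delta>0$ be sufficiently small. For all $n\ge2$ and $\varepsilon\in(0,1/2)$, there are linear $\varepsilon$-formulations of size $O_\delta(n^a\varepsilon^{-\delta})$ with $a=O(\delta^{-1}\log\delta^{-1})$. Any bound of this form that holds for equally likely scenarios has $a=\Omega(\delta^{-1})$, even if second-order cones are allowed.*

PROOF. In (6), let $g$ be a power of two of order $\delta^{-1}\log\delta^{-1}$, with a sufficiently large constant, and let $B=\lceil(4\sqrt r/\varepsilon)^{1/g}\rceil$. Both $(gB)^{O(\log g)}$ and $(\log B)^{O(g)}$ are then $O_\delta(\varepsilon^{-\delta/2})$.

Conversely, letting $n\to\infty$ in Theorem 2.1(ii) gives $a+\delta k\ge\kappa_2\sqrt k$ for every $k\ge k_0$. Take $k=\lfloor(\kappa_2/(2\delta))^2\rfloor$. □

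Next, suppose that $\alpha n$ is an integer. Liu et al. (2017) study the set

$$P=\{(\beta c^\top,\beta,c):\ \beta\in\{0,1\}^n,\ \mathbf 1^\top\beta=\alpha n,\ c\in C\},$$

as well as models with a benchmark outcome $Y$.

**COROLLARY 5.2** *Let $C=C_N$, with $N=n^k$ and $k$ as in Theorem 2.2.*

*(i) If $\alpha n$ is an integer, the smallest linear extended formulation of $\operatorname{conv}(P)$ has size between $n^{\Omega(\sqrt k)}$ and $n^{O(\sqrt{k\log k})}$.*

*(ii) For any probabilities and any given benchmark $Y$ with at most $n$ scenarios, the constraints $\mathrm{CVaR}_\alpha(Xc)\ge\mathrm{CVaR}_\alpha(Yc)$, $c\in C_N$, have an exact linear formulation of size $n^{O(\sqrt{k\log k})}$.*

PROOF. (i) On $P$, both $\beta$ and $c$ are linear functions of $\beta c^\top$. Under equal probabilities, (1) shows that the matrices $\beta c^\top$ generate the dual cone of $\mathcal A(C_N)$. Their convex hull is the section of that cone in which the entries sum to $\alpha n$. Linear programming duality converts a formulation of either set into a formulation of the other, with at most one more inequality.

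(ii) The $O(n^2)$ lines on which two entries of $Yc$ coincide cut $C_N$ into cells on which $\mathrm{CVaR}_\alpha(Yc)$ is linear. By concavity, it suffices to impose the constraint at the vertices of these cells. At most $O(n^4)$ of them are not vertices of $C_N$, and we treat those individually.

The vertices of $C_N$ split into $O(n^2)$ consecutive runs $V$, each contained in one cell. On such a run, $\mathrm{CVaR}_\alpha(Yc)=y^\top c$ for a fixed $y$, and the constraints read $X-\mathbf 1y^\top\in\mathcal A(V)$. Section 3.4 gives the required formulation for each run. □

**REMARK 5.1** Proposition 2.1 uses only three properties of CVaR: it is concave and positively homogeneous, its acceptance cone has a polynomial-size linear formulation, and it has $n^{O(d)}$ linear pieces on every $d$-dimensional subspace. The rounding schemes therefore also apply to $Z\mapsto Z_0+\sum_{i\in[n]}\min(0,Z_i)$, which expresses robust sums of two-term maxima. When $C$ is a three-dimensional ball, the dual of the resulting cone is the cone of unsteerable qubit assemblages with $n$ binary settings. The dual of (2) then lies between this cone and the inner approximation of Porto et al. (2025) for the state set $V$, and its size is given by (6).

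## 6. Conclusions

For a fixed ellipsoid of weights of dimension at least two, a fixed confidence level in $(0,1)$, and $n$ equally likely scenarios, accuracy $n^{-k}$ costs between $n^{\Omega(\sqrt k)}$ and $n^{O(\sqrt{k\log k})}$ linear or second-order cone constraints when $k\le n$ is large. The same bounds hold for exact formulations over the polygon $C_{n^k}$.

These results concern the existence and size of formulations. The constants in the exponents are large, and we claim no computational advantage over cut generation. The factor $\sqrt{\log k}$ between the two exponents remains open; it comes from the $\log g$ seeds in Lemma 3.2. Our lower bound also leaves open whether general semidefinite formulations of size $\mathrm{poly}(n,\log(1/\varepsilon))$ exist.
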